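\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Exact LPT Ratio for Two Machines and One Server
with Equal Loading and Unloading Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two identical machines share a server that loads each job and unloads it as soon
as its processing ends. All times are positive integers, every server operation
takes time \(s\), and the makespan is to be minimised. Hasani and Werner showed
that, for \(s\ge2\) and processing times at least \(s\), the
longest-processing-time rule has worst-case ratio exactly \((11s-3)/(8s-2)\). We
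give a short, self-contained proof. One linear inequality for job completion
times, proved by induction, replaces their classification of blocks and their
amortised analysis. The proof also covers \(s=1\). As a supplement, we show that
for unrestricted processing times the supremum ratio is \(3/2\) for every
\(s\ge2\), which closes the gap left in their paper.
\end{abstract}
\noindent\textbf{Keywords:} Scheduling; Parallel machines; Common server;
LPT rule; Worst-case analysis.

\section{Introduction}
\label{sec:introduction}

When one robot or operator serves several machines, a free machine may be unable
to start its next job. If the same server must also remove each job the moment it
is finished, a start can be blocked by a conflict that lies in the future. The
analysis of a greedy rule then depends on bounding the resulting idle time.

We consider problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\). A job \(J_j\) holds one
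of two identical machines for \(e_j=p_j+2s\) consecutive time units, and it needs
the single server during the first \(s\) and the last \(s\) of them. It is
\emph{long} if \(p_j\ge s\) and \emph{short} otherwise. The
longest-processing-time rule (LPT) takes the jobs in non-increasing order of
length and appends each one, as early as possible, to the machine that finishes
first.

Earlier work falls into three groups. For machines without a server,
\citet{graham1969} determined the ratio of LPT by using an averaging argument
when the optimum is large compared with the critical job and a direct argument
otherwise. Our proof has a similar outline. For a server that only loads, the
basic complexity results are due to \citet{kravchenko1997}, \citet{hall2000} and
\citet{brucker2002}. For a server that loads and unloads, \citet{jiang2015}
obtained the tight LPT ratio \(4/3\) on two machines with \(s=1\).
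\citet{hasani2026b} treated more machines with \(s=1\), and
\citet{elidrissi2023} gave exact and heuristic methods for job-dependent server
times.

The closest work is that of \citet{hasani2026a}. Besides results on complexity
and on ordinary list scheduling, which we do not revisit, they proved for
\(s\ge2\) that the LPT ratio on long jobs is
\[
\rho_{\mathrm{LPT}}^{\ge s}(s)=\frac{11s-3}{8s-2}
\]
(their Theorem~4). Their proof is the only one we know of. It estimates the
surplus and the density of four classes of blocks, telescopes the deficits of one
class, and ends with a case analysis of the terminal block. For unrestricted
instances, they placed the ratio between \((11s+2)/(8s+1)\) and \((13s-2)/(8s)\)
and asked for its exact value.

This paper makes two contributions. The first and main one is a short proof of
the long-job ratio, valid for every \(s\ge1\). We show that, when all jobs are
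long, LPT finishes \(J_j\), \(j\ge2\), at a time \(f_j\) with
\[
3f_j\le2(e_1+\dots+e_j)+\min\{e_1,5s-1\}.
\]
The term \(e_1\) lets an induction pass through every moment at which both
machines are empty, so only the beginning of the schedule has to be examined. The
term \(5s-1\) gives \(3C_{\mathrm{LPT}}\le4C^*+s-1\), where \(C^*\) is the optimal
makespan. This settles all instances with \(C^*\ge8s-2\), and the others have at
most three jobs. Second, we prove that the unrestricted ratio is exactly \(3/2\)
for every \(s\ge2\). The first result does not depend on the second.

Several ingredients come from \citet{hasani2026a}, and we prove each of them
where it is used. They are the lower bounds on \(C^*\), clean states and their
insertion rule, the cutting of the schedule where both machines are empty, and
the tight three-job instance. The idea of paying for a delay with the difference
of consecutive job lengths is present in their telescoping sum, and our treatment
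of three jobs adapts theirs. The new element is the inequality above with its
induction.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{subsec:states}
and~\ref{subsec:long} prove the long-job ratio, and
Section~\ref{subsec:unrestricted} treats unrestricted instances.
Section~\ref{sec:conclusion} concludes.

\section{Problem definition and preliminaries}
\label{sec:prelim}

Let \(s,p_1,\dots,p_n\) be positive integers. Job \(J_j\) has \emph{length}
\(e_j=p_j+2s\), so it is long exactly when \(e_j\ge3s\). If it starts at
\(\sigma_j\ge0\), it finishes at \(f_j=\sigma_j+e_j\). It occupies one machine
during its \emph{span} \([\sigma_j,f_j)\), and the server during its loading
\([\sigma_j,\sigma_j+s)\) and its unloading \([f_j-s,f_j)\). Spans on the same
machine must be disjoint, and so must all server operations.

We number the jobs so that \(e_1\ge\dots\ge e_n\), and put
\(E_j=e_1+\dots+e_j\) and \(E=E_n\). In this order, LPT gives each job to a
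machine with the smaller completion time. The job starts at the first moment,
from that completion time on, at which neither of its server operations meets one
already scheduled. From now on, \(\sigma_j\) and \(f_j\) refer to the LPT
schedule, whose makespan is \(C_{\mathrm{LPT}}\). For fixed \(s\), the supremum of
\(C_{\mathrm{LPT}}/C^*\) is denoted by \(\rho_{\mathrm{LPT}}(s)\), and by
\(\rho_{\mathrm{LPT}}^{\ge s}(s)\) when only long jobs are allowed.

\begin{lemma}[Server and load bounds]
\label{lem:lb}
Every instance satisfies \(C^*\ge2sn\) and \(2C^*\ge E+2s\).
\end{lemma}

\begin{proof}
There are \(2n\) disjoint server operations. During the first of them, and again
during the last, the machine that is not being served is empty.
\end{proof}

\section{The longest-processing-time rule}
\label{sec:lpt}

\subsection{Restarts and clean states}
\label{subsec:states}

A job can always start at the current makespan, so LPT never starts it later. We
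call \(J_m\), \(m\ge2\), a \emph{restart} if it starts exactly then. In that case
the other machine also becomes free at \(\sigma_m\). Hence \(J_m,\dots,J_n\) are
scheduled just as LPT would schedule them alone, shifted by \(\sigma_m\).

Since the server is busy in \([0,s)\), we regard the machine that does not receive
\(J_1\) as available from time \(s\). Suppose that, just before \(J_j\) is
inserted, \(j\ge2\), the machines are available from times \(c\le C\). The
\emph{wait} of \(J_j\) is \(w_j=\sigma_j-c\). The sum \(c+C\) equals \(s+e_1\) for
\(j=2\), and inserting \(J_j\) raises it by \(w_j+e_j\). As
\(\sigma_j=c+w_j\le C\), we get
\begin{equation}
2\sigma_j\le E_{j-1}+s+w_2+\dots+w_j.
\label{eq:average}
\end{equation}

The state \((c,C)\) is \emph{clean} if its \emph{gap} \(\Delta=C-c\) is at least
\(s\) and, from time \(c\) on, the server is occupied only in \([C-s,C)\). The
state \((s,e_1)\) left by \(J_1\) is clean.

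\begin{lemma}[Inserting a long job]
\label{lem:insert}
Let a job of length \(e\ge3s\) be inserted in a clean state \((c,C)\).
\begin{enumerate}
\item[(a)] If \(\Delta<2s\), the job is a restart and waits \(\Delta\le2s-1\).
\item[(b)] If \(\Delta\ge2s\) and \(\Delta-s<e\le\Delta+s\), it waits
\(\Delta+s-e\le2s-1\) and leaves a clean state with gap \(s\).
\item[(c)] Otherwise, it does not wait and leaves a clean state.
\end{enumerate}
In cases (b) and (c), the job is not a restart.
\end{lemma}

\begin{proof}
In case (a), no loading fits into \([c,C-s)\). In case (b), the job cannot finish
by \(C-s\), so it cannot finish before \(C+s\). It can finish at \(C+s\), because
its loading \([C+s-e,C+2s-e)\) then lies in \([c,C-s)\). In case (c), a loading at
\(c\) fits, and the job then finishes by \(C-s\) or after \(C+s\), so its
unloading fits too. In (b) and (c), the new loading precedes both the old and the
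new unloading, so the new state is clean. The bounds \(2s-1\) hold by integrality.
\end{proof}

\begin{lemma}[Waits up to the first restart]
\label{lem:wait}
Let all jobs be long, let \(n\ge2\), and put \(d=\min\{e_1-e_2,2s-1\}\). Let
\(J_m\) be the first restart, or let \(m=n\) if there is none. Then \(J_2\) is not
a restart,
\[
w_2\le d,\qquad\text{and}\qquad w_2+\dots+w_m\le s+d.
\]
\end{lemma}

\begin{proof}
Jobs in case (c) do not wait. The first job in another case, if any, waits at most
\(2s-1\). Either it is \(J_m\), or it is in case (b), and then the next job waits
\(s\) and is \(J_m\). So the total wait is at most \(3s-1\).

Job \(J_2\) meets the gap \(e_1-s\ge2s\). If \(e_1-e_2\ge2s\), it is in case (c)
and \(s+d=3s-1\). Otherwise it is in case (b) with wait \(e_1-e_2=d\), and the
total wait is at most \(d+s\).
\end{proof}

\subsection{Exact ratio for long jobs}
\label{subsec:long}

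\begin{proposition}[Completion times]
\label{prop:key}
If all jobs are long, then for every \(j\ge2\),
\[
3f_j-2E_j\le\min\{e_1,5s-1\}.
\]
\end{proposition}

\begin{proof}
We use induction on \(n\), with \(d\) and \(m\) as in Lemma~\ref{lem:wait}. Since
\(e_2\ge3s\), we have \(3s+d\le\min\{e_1,5s-1\}\). It therefore suffices to show
that \(3f_j-2E_j\le3s+d\).

For \(j=2\), this follows from \(f_2\le s+d+e_2\) and \(E_2\ge2e_2+d\).

For \(3\le j\le m\), inequality \eqref{eq:average} and Lemma~\ref{lem:wait} give
\(2\sigma_j\le E_{j-1}+2s+d\). The LPT order gives \(2e_j\le2e_2\le E_{j-1}-d\).
Hence
\[
3f_j-2E_j=3\sigma_j+e_j-2E_{j-1}
\le\tfrac32(E_{j-1}+2s+d)+\tfrac12(E_{j-1}-d)-2E_{j-1}=3s+d.
\]

For \(j>m\), job \(J_m\) is a restart and \(m\ge3\). The induction hypothesis for
the instance \(J_m,\dots,J_n\) yields \(3(f_j-\sigma_m)-2(E_j-E_{m-1})\le e_m\).
Therefore
\[
3f_j-2E_j\le3\sigma_m+e_m-2E_{m-1}=3f_m-2E_m\le3s+d.\qedhere
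\]
\end{proof}

\begin{theorem}[Long-job ratio]
\label{thm:long}
For every integer \(s\ge1\),
\[
\boxed{\rho_{\mathrm{LPT}}^{\ge s}(s)=\frac{11s-3}{8s-2}.}
\]
\end{theorem}

\begin{proof}
Write the claimed value as
\[
r=\frac43+\frac{s-1}{3(8s-2)}=\frac32-\frac{s}{8s-2}.
\]
If \(J_1\) finishes last, LPT is optimal. Otherwise Proposition~\ref{prop:key}
gives \(3C_{\mathrm{LPT}}\le2E+5s-1\). By Lemma~\ref{lem:lb}, in both cases
\begin{equation}
3C_{\mathrm{LPT}}\le4C^*+s-1.
\label{eq:additive}
\end{equation}
This proves \(C_{\mathrm{LPT}}\le rC^*\) whenever \(C^*\ge8s-2\).

Now let \(C^*<8s-2\). Then \(n\le3\) by Lemma~\ref{lem:lb}, and \(n=1\) is trivial.
Lemma~\ref{lem:wait} gives
\begin{equation}
f_2\le s+d+e_2\le\min\{e_1+s,\ e_2+3s\}.
\label{eq:second}
\end{equation}
For \(n=2\), we obtain \(C_{\mathrm{LPT}}\le e_1+s\le\frac43e_1\le rC^*\).

For \(n=3\), we claim that \(\max\{f_1,f_2\}\le C^*-s\). By \eqref{eq:second}, we
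may assume that \(C^*<e_1+2s\). In an optimal schedule, \(J_1\) is then alone on
its machine. Consider the first and the last server operation of that schedule.
If neither belonged to \(J_1\), we would have \(C^*\ge e_1+2s\). If both did, we
would have \(C^*\ge e_2+e_3+2s\ge8s\). So each machine is empty during one of
them, and \(C^*-s\ge\max\{e_1,e_2+e_3\}\). The claim now follows from
\eqref{eq:second}. Two of the three jobs share a machine, so \(e_3\le C^*/2\), and
\[
C_{\mathrm{LPT}}\le\max\{f_1,f_2\}+e_3\le\tfrac32C^*-s\le rC^*.
\]

The bound is attained by the instance of \citet{hasani2026a} with lengths
\(6s-2\), \(4s-1\), \(4s-1\). Under LPT, \(J_2\) is in case (b) and finishes at
\(7s-2\), and \(J_3\) is a restart. Thus \(C_{\mathrm{LPT}}=11s-3\). Alternatively,
start \(J_2\) and \(J_3\) at times \(0\) and \(4s-1\) on one machine, and \(J_1\)
at time \(s\) on the other. The server operations begin at
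\[
0,\quad s,\quad 3s-1,\quad 4s-1,\quad 6s-2,\quad 7s-2.
\]
These times are at least \(s\) apart, so \(C^*\le8s-2\).
\end{proof}

For \(s\ge2\), this is the theorem of \citet{hasani2026a}. For \(s=1\), every job
is long, and we recover the ratio \(4/3\) of \citet{jiang2015}.

\subsection{Unrestricted instances}
\label{subsec:unrestricted}

We now allow short jobs. A server operation does not fit into a processing
interval shorter than \(s\). Hence, in any feasible schedule, \emph{the span of a
short job meets no server operation of another job}. In particular, short jobs
have disjoint spans. Moreover, under LPT, a short job \(J_j\), \(j\ge2\), that
increases the makespan is a restart, since its span must avoid the unloading that
ends at the previous makespan.

Like \citet{hasani2026a}, we cut the schedule at the first short restart and
combine a load bound with a server bound. The improvement comes from observing
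that only the last block before the cut can have more than \(2s\) idle time per
job.

\begin{lemma}[The first short restart]
\label{lem:prefix}
Suppose that \(J_1\) is long and that \(J_k\) is the first short restart. Then
\[
2\sigma_k\le E_{k-1}+2sk+x,
\]
where either \(x=0\), or \(0<x<s\) and \(p_{k-1}=2s+x<e_k\).
\end{lemma}

\begin{proof}
Split \(J_1,\dots,J_{k-1}\) into \emph{blocks} by cutting before each restart.
Every block begins with a long job and lasts until the following restart. Its
\emph{idle time} is twice its duration minus the total length of its jobs. The
idle times add up to \(2\sigma_k-E_{k-1}\). Apply \eqref{eq:average} to a block
together with the following restart, viewed as a separate instance. It shows that
the idle time is at most \(s\) plus the waits in that instance.

For every block but the last, that instance consists of long jobs. By
Lemma~\ref{lem:wait}, such a block has at least two jobs and idle time below
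\(4s\), hence at most \(2s\) per job. It remains to show that the last block
exceeds \(2s\) per job by at most \(2s+x\).

Let a short job of length \(e\) be inserted in a clean state. If
\(e\le\Delta-s\), it does not wait and leaves a clean state. Otherwise it cannot
finish by \(C-s\), so it is a restart, with wait \(\Delta<e+s<4s\). Thus, if the
last block contains a job in case (b), the next job is \(J_k\) and waits \(s\), and
the idle time is below \(4s\). If not, only \(J_k\) waits, and the idle time is
below \(e_k+2s<5s\). So \(x=0\) suffices when the block has at least two jobs. If
it consists of \(J_{k-1}\) alone, its idle time is \(e_{k-1}<e_k+2s\), and we take
\(x=\max\{0,e_{k-1}-4s\}\).
\end{proof}

\begin{theorem}[Unrestricted ratio]
\label{thm:all}
For every integer \(s\ge2\),
\[
\boxed{\rho_{\mathrm{LPT}}(s)=\frac32.}
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. If all jobs are short, then
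\(C_{\mathrm{LPT}}\le E\le C^*\). If a long job finishes last, deleting the short
jobs preserves \(C_{\mathrm{LPT}}\) and does not increase \(C^*\), so
Theorem~\ref{thm:long} gives a ratio below \(3/2\). In the remaining case,
Lemma~\ref{lem:prefix} applies. With \(T=e_k+\dots+e_n\), it gives
\[
2C_{\mathrm{LPT}}\le2\sigma_k+2T\le(E+2s)+\bigl(2s(k-1)+T\bigr)+x.
\]
Fix an optimal schedule. The first bracket is at most \(2C^*\) by
Lemma~\ref{lem:lb}. The second is at most \(C^*\), because the server operations
of \(J_1,\dots,J_{k-1}\) and the spans of \(J_k,\dots,J_n\) are pairwise disjoint.
It suffices to show that, if \(x>0\), one of these two bounds has slack at least
\(x\).

Let \(P\) be the processing interval of \(J_{k-1}\) in the optimal schedule. Its
length is \(2s+x<3s\), so it contains at most two server operations. Each interval
counted in the second bracket lies inside \(P\) or is disjoint from it. If \(P\)
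contains the span of none of \(J_k,\dots,J_n\), these intervals leave at least
\(x\) units of \(P\) uncovered, as required.

Suppose instead that \(P\) contains the span of \(J_i\), \(i\ge k\). Then
\(i\ne k\), since \(p_{k-1}<e_k\). A third job overlapping \(J_{k-1}\) would precede
or follow \(J_i\) on its machine, and would put a third server operation into
\(P\). So there is no such job, and one machine is empty during both server
operations of \(J_{k-1}\). Also, \(J_k\) lies wholly before or after \(J_{k-1}\), so
the first or the last operation of the schedule is a third one with an empty
machine. Hence \(2C^*\ge E+3s>E+2s+x\).

For the lower bound, we modify the list-scheduling example of
\citet{hasani2026a} by using two copies of its jobs. For an integer \(h\ge1\), take
two jobs of length \(A=h(2s+1)+2s\) and \(2h\) jobs of length \(2s+1\). The latter
are short because \(s\ge2\). LPT finishes the long jobs at \(A\) and \(A+s\). The
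short jobs then have disjoint spans after time \(A+s\), so
\(C_{\mathrm{LPT}}\ge A+s+2h(2s+1)=3A-3s\). Alternatively, run both long jobs on
one machine, and run \(h\) short jobs on the other machine during each of their
processing intervals. This gives \(C^*\le2A\), and \((3A-3s)/(2A)\to3/2\) as
\(h\to\infty\).
\end{proof}

Since \((11s+2)/(8s+1)<3/2\le(13s-2)/(8s)\) for \(s\ge2\), Theorem~\ref{thm:all}
implies both unrestricted bounds of \citet{hasani2026a}.

\section{Conclusion}
\label{sec:conclusion}

For problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\) with long jobs, the exact LPT
ratio follows from one inductive inequality and a direct argument for at most
three jobs. Inequality \eqref{eq:additive} also explains the form of the ratio:
the factor \(4/3\) of the unit case persists, and the finer time grid costs only
the additive term \((s-1)/3\). When short jobs are allowed, the supremum ratio
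rises to \(3/2\) for every \(s\ge2\). It would be interesting to know whether a
similar inequality holds for three or more machines, or for unequal loading and
unloading times.

\end{document}
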